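# The Price of Determinism for Looped Transformers on Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liang, Shi, Song and Zhuang showed that a looped Transformer with O(1) layers and features can degrade a hypergraph to a graph. They also sketched how it can compute the hypergraph's projection and count motifs, and noted that their method does not cover sampling. We study how many loops these tasks need at bounded precision.

On hypergraphs with at most $K$ vertices and hyperedges, a deterministic Transformer of constant width and logarithmic precision needs $\tilde\Omega(K/\alpha^4)$ loops to estimate the projection size within a factor $\alpha$. For the total motif count it needs $\tilde\Omega(K/\alpha^2)$ loops. Both bounds count only products with the incidence matrix. In that measure we match them, up to logarithms, for $\alpha$ up to a fixed power of $K$. With polylogarithmically many loops, the best deterministic ratio for the projection size is $\tilde\Theta(K^{1/4})$, while sampling gives a constant ratio. For degradation, in contrast, scanning all $m$ hyperedges is optimal up to a logarithm even with sampling, once there are $m^2$ vertices.

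## 1 Introduction

Neural algorithmic reasoning asks which classical procedures a network can execute, and at what cost. Looped Transformers suit this question because one small block, applied repeatedly, can run a long computation [GRS+23]. Back de Luca and Fountoulakis [BF24] gave the block attention heads that multiply by an adjacency matrix, and simulated graph algorithms at constant width.

Huang et al. [HLS+25] carried this approach to hypergraphs by using the incidence matrix instead. Their degradation routine finds the lightest hyperedge at each vertex by scanning one hyperedge per loop, and their version of Dijkstra's algorithm is built on it. Their Section 4.3 extends the method to projections and motif counts, but not to the sampling algorithms of [LKS20]. They prove no lower bounds, which leaves a natural question:

> *How many loops could a better construction save, and how much of that saving requires sampling?*

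**Our Contribution.** Our lower bounds hold for all weights and positional encodings, and for any number of scratch tokens.

- We prove tradeoffs between loops and accuracy for deterministic estimation of the projection size and the motif count (Theorem 4.1).
- We show that the exponents of $\alpha$ in these tradeoffs are exactly right for the number of incidence products (Theorem 4.2).
- We identify $K^{1/4}$ as the deterministic approximation threshold for the projection size. At constant ratio, sampling saves exponentially many loops (Theorem 6.1 and Corollary 6.2).
- We prove that degradation and single-source distances remain hard with sampling (Theorem 4.3).

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the main results, and Section 5 describes the constructions behind them. Section 6 gives Transformer upper bounds, and Section 7 concludes. The proofs are in the appendix.

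## 2 Related Work

### 2.1 Looped Transformers

The results of [GRS+23, BF24, HLS+25] are simulations. Communication arguments give depth and width lower bounds for graph networks [Lou20] and for Transformers that receive edges as tokens [SFH+24]. Our setting differs in that the input is reachable only through matrix products.

### 2.2 Hypergraph Projections and Motifs

Lee, Ko and Shin [LKS20] introduced h-motifs, with exact and sampling algorithms that operate on the projection. Krishnakumar and Roth [KR26] study the sequential complexity of exact motif counting. The projection size is the number of nonzero entries in a matrix product. Cohen [Coh98] gave a fast randomized estimator for this number, which our sampling Transformer adapts. Woodruff and Zhang [WZ18] study its randomized communication complexity.

### 2.3 Matrix-Vector Queries and Deterministic Estimation

Sun, Woodruff, Yang and Zhang [SWYZ19] proved matrix-vector query lower bounds for problems such as rank and trace. See [DEM26] for recent bounds on linear systems. We know of no earlier bounds in this model for our problems.

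The closest argument to Theorem 4.1 is that of Chakrabarti and Kale [CK16]. Strengthening [AMS99], they splice equal inputs of many players to bound deterministic distinct-element estimation in streams. Lemma B.1 adapts their idea to products on both sides of a matrix. Lemma B.4 is a form of the standard augmented-indexing argument.

## 3 Preliminaries

We first fix notation, then define the hypergraph tasks and the model.

### 3.1 Notation

We write $[k]=\{1,\dots,k\}$. Logarithms are binary, $\mathrm H$ is entropy, and $\mathbf 1_U$ is the indicator vector of $U$. A tilde hides factors polylogarithmic in $K$. An *$\alpha$-approximation* of $x\ge0$ is a number in $[x/\alpha,\alpha x]$.

### 3.2 Hypergraph

A hypergraph has $n\le K$ vertices and $m\le K$ nonempty hyperedges, with weights in $[K]$. Its incidence matrix has $A_{v,e}=w(e)$ if $v\in e$, and $0$ otherwise. Weights equal $1$ except in the degradation task.

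**Definition 3.1 (Projection and motifs).** The *projection* $G\in\{0,1\}^{m\times m}$ has $G_{e,f}=1$ exactly when $e\cap f\ne\emptyset$. Its degree vector is $\delta=G\mathbf 1$ and its *size* is $Z=\|\delta\|_1$. The *motif count* $\mu$ is the number of triples of hyperedges that induce a connected subgraph of $G$.

For distinct hyperedges, $\mu$ is the total count over the 26 h-motifs of [LKS20]. Counting paths of length two gives
$$\mu\le\sum_e\binom{\delta(e)-1}{2}\le3\mu. \tag{1}$$

**Definition 3.2 (Degradation).** Given a vertex $o$, output for every other vertex $v$ the least weight of a hyperedge containing $o$ and $v$.

Algorithm 2 of [HLS+25] minimizes over all hyperedges containing $v$. The two versions coincide on our hard instances.

### 3.3 Looped Transformers

As in [HLS+25], the state $X$ has $d$ feature columns, and the looped block has $O(1)$ layers and heads. A head computes
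$$M\,\sigma(XW_QW_K^\top X^\top)XW_V,$$
where $\sigma$ is hardmax and $M$ is the identity or a zero-padded copy of $A$ or $A^\top$. Layers have residual connections and ReLU MLPs.

The parameters and initial state may depend on $K,n,m$ and the hyperedge weights, but not on the incidences. A *sampling* Transformer also receives a fresh column of independent uniform $O(\log K)$-bit integers in each loop.

**Definition 3.3 (Precision and queries).** A Transformer has *precision $p$* if every column that it multiplies by $A$ or $A^\top$ is a scalar multiple of an integer vector with entries in $[-2^p,2^p]$. A *query algorithm* adaptively requests products $Ax$ (right queries) and $A^\top y$ (left queries) for such integer vectors. Its other computation is unrestricted.

This covers $p$-bit fixed-point arithmetic. A Transformer running for $T$ loops is simulated by $O(Td)$ queries. Set
$$b:=p+2\lceil\log K\rceil+2.$$
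Each coordinate of a query or an answer takes at most $2^b$ values.

## 4 Main Results

Section 4.1 treats projections and motifs, Section 4.2 treats degradation, and Section 4.3 records the limits of our results.

### 4.1 Projection and Motifs

**Theorem 4.1 (Deterministic lower bound).** *There is a constant $c_0>0$ such that the following hold for deterministic query algorithms.*

- ***Part 1.*** *For $1\le\alpha\le c_0K^{1/4}$, an $\alpha$-approximation of $Z$ requires $\Omega(K/(\alpha^4b))$ queries.*
- ***Part 2.*** *For $1\le\alpha\le c_0K^{1/2}$, an $\alpha$-approximation of $\mu$ requires $\Omega(K/(\alpha^2b))$ queries.*

*The same bounds, divided by $d$, hold for the number of loops of a deterministic Transformer.*

The obvious estimator for $Z$ queries hyperedges in groups of about $\alpha^2$ and costs $O(K/\alpha^2)$ queries. It turns out that the lower bound has the correct exponent.

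**Theorem 4.2 (Matching query algorithm).** *Deterministically, and using only 0/1 query vectors, one can compute:*

- ***Part 1.*** *an $\alpha$-approximation of $Z$ with $O(K\alpha^{-4}\log^2K)$ queries, for $1\le\alpha\le K^{1/40}$;*
- ***Part 2.*** *an $\alpha$-approximation of $\mu$ with $O(K\alpha^{-2}\log^2K)$ queries, for $1\le\alpha\le K^{1/20}$.*

### 4.2 Degradation

**Theorem 4.3 (Randomized lower bound).** *Let $k=\min\{m,\lfloor\sqrt n\rfloor\}\ge2$. A randomized algorithm making at most $(k-1)/(6b)$ queries solves degradation with probability at most $2^{-(n-1)/5}$ on some input. The same holds for computing all distances from one vertex.*

For $n\ge m^2$, a sampling Transformer therefore needs $\Omega(m/(db))$ loops. At constant width and logarithmic precision, the $m$ loops of [HLS+25, Algorithm 2] can be reduced by at most a factor $O(\log K)$.

### 4.3 Further Discussion

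Some precision bound is necessary for query lower bounds, since one exact query with entries $2^j$ reveals a whole 0/1 matrix. Our results do not cover floating-point formats with an unrestricted exponent range.

Three gaps remain.

- The algorithm of Theorem 4.2 uses unrestricted memory and computation. It shows that counting incidence products cannot yield a better exponent, but we do not implement it at constant width.
- We do not know whether the tradeoffs are tight throughout the remaining range of $\alpha$.
- For $n=m$, Theorem 4.3 gives only $\tilde\Omega(\sqrt K)$.

## 5 Key Constructions

**Splicing.** Stack $h$ copies of a sparse matrix. A query to the stack reveals few numbers, so many matrices produce the same answers. We replace the copies by different such matrices, chosen so that their effects on left queries telescope. The answers stay the same while the projection grows by a factor $\Omega(h)$. See Lemma B.1.

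**Outer Approximation.** The hyperedges through a vertex form a clique of $G$. We read a few vertices, until every such clique is nearly complete in the known part of $G$. Each large clique then lies in a known container, apart from a few exceptions that sparse recovery finds. Filling in all containers enlarges $G$ by a controlled factor. See Lemmas B.2 and B.3.

**Hiding the Lightest Hyperedge.** Let each vertex join heavier hyperedges at random. These incidences do not affect its answer, but they mask the incidence that does. See Lemma B.4.

## 6 Simulation

**Theorem 6.1 (Transformer upper bounds).** *There are looped Transformers with $O(1)$ layers, one head per layer, $d=O(1)$ and $p=O(\log K)$ that compute:*

- ***Part 1.*** *$Z$ exactly, deterministically, in $O(m)$ loops;*
- ***Part 2.*** *a $2K^{1/4}$-approximation of $Z$, deterministically, in $O(\log K)$ loops;*
- ***Part 3.*** *$O(1)$-approximations of $Z$ and $\mu$, by sampling, in $O(\log^2K)$ loops with probability at least $1-1/K$.*

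Combining this with Theorem 4.1 gives the following.

**Corollary 6.2.** *Let $d=O(1)$ and $p=O(\log K)$. A constant-factor approximation of $Z$ takes $\tilde\Theta(K)$ deterministic loops. The best ratio achievable with polylogarithmically many deterministic loops is $\tilde\Theta(K^{1/4})$.*

## 7 Conclusion

The absence of sampling in [HLS+25] has a measurable cost. No deterministic construction at logarithmic precision can approach the sampling estimators for projections and motifs. For degradation with many vertices, their scan is already nearly optimal, with or without sampling.

# Appendix

**Roadmap.** Appendix A lists standard tools. Appendices B, C and D contain the proofs for Sections 5, 6 and 4, respectively.

## A Tools From Previous Work

**Lemma A.1 (Cut decomposition, [FK99]).** *Let $M\in[0,1]^{m\times m}$ and $0<\varepsilon<1$. There is a sum $M'$ of $O(\varepsilon^{-2})$ matrices of the form $c\,\mathbf 1_S\mathbf 1_{S'}^\top$ such that $|\mathbf 1_U^\top(M-M')\mathbf 1_{U'}|\le\varepsilon m^2$ for all $U,U'\subseteq[m]$.*

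**Lemma A.2 (Chernoff).** *Let $Y$ be a sum of independent indicators. If $\mathbb EY\le\lambda$, then $\Pr[Y>2\lambda]\le e^{-\lambda/3}$. If $\mathbb EY\ge\lambda$, then $\Pr[Y\le\lambda/2]\le e^{-\lambda/8}$.*

**Lemma A.3 (Sparse recovery, folklore).** *Let $A$ be unweighted, $C\subseteq[m]$ and $k\ge1$. Then $O(k\log K)$ right queries with 0/1 entries recover the restriction to $C$ of every row that has at most $k$ ones in $C$.*

*Proof.* The query $\mathbf 1_C$ identifies these rows. The indicator of a random subset of $C$ distinguishes two given vectors supported on $C$ with probability at least $1/2$. Take a union bound over the at most $(m+1)^{2k}$ pairs of sparse vectors, and fix a family that distinguishes all of them. ∎

## B Missing Proofs in Key Constructions

### B.1 Splicing

Let $r\ge1$, let $h$ be a multiple of $256$, and put $\gamma=rh$. Let $\Xi$ be the set of arrays $\xi\in[h]^{\gamma\times r}$ in which every column contains every value exactly $r$ times.

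Define a $\gamma\times\gamma$ matrix $M(\xi)$, with columns indexed by $[r]\times[h]$, by $M(\xi)_{i,(k,a)}=1$ if $\xi_{i,k}=a$ and $0$ otherwise. Every row and column of $M(\xi)$ has $r$ ones.

The *stack* of $\xi^1,\dots,\xi^h$ places $M(\xi^1),\dots,M(\xi^h)$ on top of one another. It is *pure* if all $\xi^j$ are equal. Its *coverage* is $\sum_{i,k}|\{\xi^j_{i,k}:j\in[h]\}|$.

**Lemma B.1 (Splicing).** *Suppose that:*

- *$\gamma h\le K$;*
- *a deterministic algorithm makes $q\le r/(2b)$ queries to a stack.*

*Then it receives the same answers on some pure stack and on some stack of coverage at least $\gamma^2/512$.*

*Proof.* We have $|\Xi|=(\gamma!/(r!)^h)^r\ge(h/e)^{\gamma r}\ge(h/4)^{\gamma r}$.

On a pure stack, a left answer has $\gamma$ entries, and a right answer repeats the same $\gamma$ entries $h$ times. Hence one transcript is shared by a family $\mathcal F\subseteq\Xi$ with $|\mathcal F|\ge|\Xi|2^{-qb\gamma}$. This transcript fixes all the queries.

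Split each left query into blocks, $y=(y^1,\dots,y^h)$. Let $\zeta_j(\xi)$ list the vectors $M(\xi)^\top(y^j+\dots+y^h)$ over all left queries, and set $\zeta_{h+1}=0$. Each $\zeta_j$ takes at most $2^{qb\gamma}$ values.

Choose $\xi^1$ uniformly from $\mathcal F$. For $j\ge2$, choose $\xi^j$ uniformly among the members of $\mathcal F$ satisfying $\zeta_j(\xi^j)=\zeta_j(\xi^{j-1})$. By induction, each $\xi^j$ is uniform on $\mathcal F$.

*The answers are unchanged.* Right answers agree with the transcript block by block, because every $\xi^j$ lies in $\mathcal F$. The list of left answers is
$$\sum_{j=1}^h\big(\zeta_j(\xi^j)-\zeta_{j+1}(\xi^j)\big)=\zeta_1(\xi^1),$$
which also agrees with the transcript. So the algorithm follows that transcript on the new stack.

*The coverage is large.* For $j\ge2$,
$$\mathrm H(\xi^j\mid\xi^{<j})=\mathrm H(\xi^j\mid\zeta_j(\xi^j))\ge\log|\Xi|-2qb\gamma\ge\gamma r(\log h-3).$$
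Let $j\le h/256$, and let $\pi_{i,k}$ be the probability that $\xi^j_{i,k}$ repeats an earlier value at position $(i,k)$. There are at most $h/256$ earlier values. Conditioning on whether a repeat occurs gives
$$\mathrm H(\xi^j_{i,k}\mid\xi^{<j})\le1+\log h-8\pi_{i,k}.$$
By subadditivity, the two displays imply $\sum_{i,k}\pi_{i,k}\le\gamma r/2$.

Thus each of the first $h/256$ blocks adds at least $\gamma r/2$ to the coverage in expectation. Some outcome has coverage at least $\gamma rh/512=\gamma^2/512$. ∎

### B.2 Outer Approximation

In this subsection $K$ is sufficiently large, $1\le g\le K^{1/20}$, and
$$D=K/g,\qquad\tau=K/g^2,\qquad\theta=K/g^4,\qquad\rho=1/(6g^2).$$
For a symmetric $\Gamma\in\{0,1\}^{m\times m}$, write $\Gamma(s)=\{f:\Gamma_{s,f}=1\}$ and
$$J(U,f,x)=\{s\in[m]:\ f\notin\Gamma(s),\ |U\setminus\Gamma(s)|\le x\}.$$
So $s\in J(U,f,x)$ means that $\Gamma(s)$ nearly contains $U$ but excludes $f$.

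**Lemma B.2 (Universal sample).** *For every $\Gamma$ there is a list $S_0$ of $O(g^6\log^2K)$ elements of $[m]$ with the following property. For all $U\subseteq[m]$ and $f\in[m]$ with $|J(U,f,\theta)|\ge\rho m$, at least a $\rho/2$ fraction of $S_0$ lies in $J(U,f,4\theta)$.*

*Proof.* Put $\lambda=3\ln(4K)\le\theta$. Given $U$, form $U'$ by keeping each element independently with probability $\lambda/\theta$.

By Lemma A.2 and a union bound over $s$, with probability at least $3/4$ we have, for all $f$,
$$J(U,f,\theta)\subseteq J(U',f,2\lambda)\subseteq J(U,f,4\theta).$$
By Markov's inequality, $|U'|\le2\lambda g^4$ with probability at least $1/2$. Some $U'$ therefore has both properties.

There are at most $(K+1)^{2\lambda g^4+1}$ sets $J(U',f,2\lambda)$ with $U'$ this small. Consider one of size at least $\rho m$. A uniformly random list of length $N$ has fewer than $\rho N/2$ entries in it with probability at most $e^{-\rho N/8}$. A union bound succeeds with $N=O(\rho^{-1}\lambda g^4\log K)$. ∎

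**Lemma B.3 (Outer approximation).** *A deterministic algorithm making $O(\tau\log^2K)$ queries with 0/1 entries finds a 0/1 matrix $\hat G\ge G$ whose degree vector satisfies $\|\hat\delta\|_t\le9g\|\delta\|_t$ for $t=1,2$.*

*Proof.* Let $R_v$ be the set of hyperedges containing $v$. Then $G$ is the union of the squares $R_v\times R_v$.

**Step 1: make every square nearly known.** Maintain $\Gamma\le G$, the union of the squares read so far, starting from $\Gamma=0$. Let $\mathrm{def}(v)$ be the number of zeros of $\Gamma$ in $R_v\times R_v$. Put $\Delta=\theta\tau/12=K^2/(12g^6)$.

Apply Lemma A.1 to the complement of $\Gamma$ with $\varepsilon=\Delta/(2K^2)$. Query the indicators of all $O(g^{12})$ sets in the decomposition. The answers determine $\mathrm{def}(v)$ within $\Delta/2$ for all $v$ at once.

If some estimate exceeds $3\Delta/2$, read that row with one left query, add its square to $\Gamma$, and repeat. Each repetition adds more than $\Delta$ ones to $\Gamma$, so there are at most $12g^6$ repetitions. The step costs $O(g^{18})=O(\tau)$ queries and ends with
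$$\mathrm{def}(v)\le\theta\tau/6\quad\text{for all }v. \tag{2}$$

**Step 2: handle heavy hyperedges and small rows.** Let $\Lambda=\{e:|\Gamma(e)|\le D\}$, and call the other hyperedges *heavy*. Put $U_v=R_v\cap\Lambda$.

By Lemma A.3, $O(\tau\log K)$ queries recover every $U_v$ with $|U_v|<\tau$. For these vertices set $Q_v=\emptyset$. Call the remaining vertices *large*.

**Step 3: build containers for large rows.** Take $S_0$ from Lemma B.2, and query $\mathbf 1_{\Lambda\setminus\Gamma(s)}$ for each $s\in S_0$. This reveals $|U_v\setminus\Gamma(s)|$ for all $v$. Hence we know which entries of $S_0$ lie in each $J(U_v,f,4\theta)$.

There are at most $K^2$ such sets. Choose $S\subseteq S_0$ of size $O(\rho^{-1}\log K)$ meeting each one that contains a $\rho/2$ fraction of $S_0$. A random choice shows that $S$ exists, and finding it needs no queries.

For each $s\in S$, apply Lemma A.3 to $\Lambda\setminus\Gamma(s)$ with sparsity $4\theta$. The whole step costs $O(|S_0|+|S|\theta\log K)=O(\tau\log^2K)$ queries. For large $v$ define
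$$S_v=\{s\in S:|U_v\setminus\Gamma(s)|\le4\theta\},\qquad Q_v=\Lambda\cap\bigcap_{s\in S_v}\Gamma(s).$$
The set $U_v\setminus Q_v=\bigcup_{s\in S_v}(U_v\setminus\Gamma(s))$ has been recovered. So $P_v:=U_v\cup Q_v$ is known for every $v$.

We claim that
$$|\Gamma(f)\cap U_v|\ge\tfrac23|U_v|\quad\text{for every large }v\text{ and }f\in Q_v. \tag{3}$$
Suppose the inequality fails for some $f$. Then more than $\tau/3$ elements $s\in U_v$ have $f\notin\Gamma(s)$. By (2), at most $\tau/6$ elements $s\in U_v$ have $|U_v\setminus\Gamma(s)|>\theta$. Therefore $|J(U_v,f,\theta)|\ge\tau/6\ge\rho m$. It follows that $S$ meets $J(U_v,f,4\theta)$, so $f\notin Q_v$. This proves (3).

**Step 4: output.** Set $\hat G_{e,f}=1$ if $e$ or $f$ is heavy, or if both lie in some $P_v$. Clearly $\hat G\ge G$.

Let $\Gamma'$ be $\Gamma$ with its heavy rows and columns set to zero. Consider $e,f\in P_v$.

- If both lie in $U_v$, then $G_{e,f}=1$.
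- If $e\in U_v$ and $f\in Q_v$, then $(G\Gamma')_{e,f}\ge2\tau/3$ by (3). The reverse case is symmetric.
- If both lie in $Q_v$, then (3) gives them at least $\tau/3$ common $\Gamma$-neighbors in $U_v$. So $(G\Gamma')_{e,f}\ge\tau/3$.

Thus on $\Lambda\times\Lambda$ we have, entrywise,
$$\hat G\le G+\frac3\tau(G\Gamma'+\Gamma'G).$$
The rows and columns of $\Gamma'$ sum to at most $D$. Hence $G\Gamma'\mathbf 1\le D\delta$ and $\|\Gamma'\delta\|_t\le D\|\delta\|_t$. The row sums of the right side therefore have norm at most $(1+6g)\|\delta\|_t$.

Finally, let $B$ be the set of heavy hyperedges. Pairs meeting $B$ contribute at most $m\mathbf 1_B+|B|\mathbf 1$ to $\hat\delta$. Both vectors have norm at most $m|B|^{1/t}$. This is at most $g\|\delta\|_t$, because $\delta>K/g$ on $B$. The total is at most $(1+8g)\|\delta\|_t\le 9g\|\delta\|_t$. ∎

### B.3 Hiding the Lightest Hyperedge

**Lemma B.4 (Hidden bit).** *Suppose that:*

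- *$z_1,\dots,z_k$ are fixed vectors whose subset sums take at most $2^{(k-1)/6}$ values;*
- *$t$ is uniform in $[k-1]$, and $\beta_1,\dots,\beta_{k-1}$ are independent uniform bits;*
- *$Y_i=z_k+\sum_{j=i}^{k-1}\beta_jz_j$ for $i\in[k]$.*

*Then no function of $(t,Y_t)$ guesses $\beta_t$ with probability above $3/4$.*

*Proof.* Given $\beta_i$, the vector $Y_i$ is a translate of $Y_{i+1}$, which is independent of $\beta_i$. Hence $I(\beta_i;Y_i)=\mathrm H(Y_i)-\mathrm H(Y_{i+1})$.

These terms sum to $\mathrm H(Y_1)\le(k-1)/6$, so $\mathrm H(\beta_t\mid t,Y_t)\ge5/6$. The binary entropy of $1/4$ is less than $5/6$, so Fano's inequality gives the claim. ∎

## C Missing Proofs in Simulation

*Proof of Theorem 6.1.* Token $i$ represents vertex $i$ and hyperedge $i$. It starts with the features $1,i,i^2$. We use the following operations on polynomially bounded columns, where $\phi$ is ReLU and $W$ exceeds all stored values.

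- **Comparison.** For integers, $[x>y]=\phi(x-y)-\phi(x-y-1)$.
- **Selection.** For a bit $c$ and $x\ge0$, we have $cx=\phi(x-W(1-c))$.
- **Linear updates.** An MLP can add any linear combination of columns, since $x=\phi(x)-\phi(-x)$. In particular it can erase a column.
- **Incidence products.** Query $(2i,1)$ and key $(j,-j^2)$ give a score maximized only at $j=i$. The attention matrix is then the identity, so a head can multiply a column by $A$ or $A^\top$.
- **Summation.** Zero scores give uniform attention, and the value weight rescales the average to a sum.

Each procedure below uses a fixed sequence of these operations per loop, controlled by $O(1)$ counters. We also use the fact that $(A^\top A\mathbf 1_S)_e>0$ exactly when $e$ meets a member of $S$.

**Part 1.** In loop $f$, take $S=\{f\}$. Each hyperedge counts its positive results, which gives $\delta(e)$. Summing gives $Z$.

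**Part 2.** Let $V_j$ be the set of vertices with degree in $[2^j,2^{j+1})$. Let $m_j$ be the number of hyperedges meeting $V_j$. Loop $j$ finds $V_j$ from $A\mathbf 1$ and adds $2^j$ to the counter of each such hyperedge. The counters sum to $L=\sum_j2^jm_j$.

If $e$ meets $V_j$, then $\delta(e)\ge2^j$. Its counter is therefore at most $2\delta(e)$, so $L\le2Z$.

The number of ordered pairs sharing a vertex of $V_j$ is at most $\min\{m_j^2,K4^{j+1}\}\le2^{j+1}m_j\sqrt K$. So $Z\le2\sqrt K L$. Output $K^{1/4}L$.

**Part 3.** For each $j=0,\dots,\lceil\log K\rceil$, run $O(\log K)$ trials. In each trial, $S$ contains every hyperedge independently with probability $2^{-j}$. A trial is positive for $e$ with probability $1-(1-2^{-j})^{\delta(e)}$. This exceeds $0.6$ if $2^j\le\delta(e)$, and is at most $1/4$ if $2^j\ge4\delta(e)$.

Each token keeps $2^j$ and $4^j$ for the largest $j$ with a majority of positive trials. It also decides from the trials at $j=1$ whether $\delta(e)\ge3$, since the probability there is at least $7/8$ if so and at most $3/4$ otherwise.

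By Hoeffding's inequality, with probability at least $1-1/K$ all these decisions are correct and $\delta(e)/2<2^j<4\delta(e)$ for every $e$. Summing the stored values approximates $Z$ and $\sum_{\delta(e)\ge3}\delta(e)^2$. The latter is $\Theta(\mu)$ by (1). ∎

## D Missing Proofs in Main Results

### D.1 Deterministic Lower Bound

*Proof of Theorem 4.1.* Take $h=256\lceil5\alpha^2\rceil$ in Part 1 and $h=256\lceil12\alpha\rceil$ in Part 2. Put
$$r=\lfloor K/(3h^2)\rfloor,\qquad\gamma=rh,\qquad\kappa=\min\{h,r\}.$$
For small enough $c_0$ we have $r\ge1$.

From a stack, build a hypergraph on the rows $(j,i)\in[h]\times[\gamma]$. It has two kinds of hyperedges.

- The $\gamma$ columns of the stack are the *column hyperedges*.
- For each $i\in[\gamma]$, there are $\kappa$ copies of $[h]\times\{i\}$, the *group hyperedges*.

Give every hyperedge one private vertex, so that all are distinct. Then $m\le2rh^2$ and $n\le3rh^2\le K$. Everything outside the stack is fixed, so a query to the hypergraph is simulated by one query to the stack.

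*Pure stacks.* A group hyperedge has degree $\kappa+r\le2r$. A column hyperedge meets $\kappa r$ group hyperedges and at most $\min\{\gamma,r^2\}=\kappa r$ column hyperedges. Therefore
$$Z\le4\gamma\kappa r,\qquad\mu\le\sum_e\delta(e)^2\le8\gamma\kappa^2r^2.$$

*Stacks of coverage at least $\gamma^2/512$.* On average a column hyperedge meets at least $a:=\kappa rh/512\ge2$ group hyperedges. It forms a connected triple with any two of them. By convexity,
$$Z\ge2\gamma a=\frac{\gamma\kappa rh}{256},\qquad\mu\ge\frac{\gamma a(a-1)}2\ge\frac{\gamma\kappa^2r^2h^2}{2^{20}}.$$

The two values of $Z$ differ by a factor of at least $h/1024$. The lower bound on $\mu$ exceeds the upper bound by a factor $h^2/2^{23}$. With our choices of $h$, the relevant factor exceeds $\alpha^2$, so no single output is valid for both inputs.

By Lemma B.1, the algorithm needs more than $r/(2b)=\Omega(K/(h^2b))$ queries. The bound on loops follows from Definition 3.3. ∎

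### D.2 Matching Query Algorithm

*Proof of Theorem 4.2.* If $K$ is bounded, or if the value of $g$ chosen below is less than $1$, read all rows. In the latter case $\alpha=O(1)$, so this is within the bound.

**Part 1.** Apply Lemma B.3 with $g=\alpha^2/9$. Then $Z\le\|\hat\delta\|_1\le\alpha^2Z$. Output $\|\hat\delta\|_1/\alpha$.

**Part 2.** Recover all rows with at most two ones, using Lemma A.3. One left query finds the hyperedges that occur in the other rows, and these lie in components of $G$ of size at least three. All neighbors of the remaining hyperedges are known. So $O(\log K)$ queries identify the components of size at most two. Discarding them does not change $\mu$.

A connected graph on $k\ge3$ nodes has at least $k-2\ge k/3$ connected triples. Hence at most $3\mu$ hyperedges remain. Together with (1), this gives $\mu\le\|\delta\|_2^2\le C\mu$ for an absolute constant $C\ge1$.

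Apply Lemma B.3 with $g=\alpha/(9\sqrt C)$. Then $\mu\le\|\hat\delta\|_2^2\le\alpha^2\mu$. Output $\|\hat\delta\|_2^2/\alpha$. ∎

### D.3 Degradation

*Proof of Theorem 4.3.* Hyperedge $e_j$ has weight $j$ and contains $o$. For $j>k$ it contains nothing else. Each of the other $n-1$ vertices $v$ independently does the following:

- it draws a uniform type $t_v\in[k-1]$;
- it joins $e_k$;
- it joins each of $e_{t_v},\dots,e_{k-1}$ independently with probability $1/2$.

Since every hyperedge contains $o$, the degradation value of $v$ equals its distance from $o$. This value is $t_v$ exactly when $v\in e_{t_v}$. We reveal the types for free. A correct output then determines all the bits $[v\in e_{t_v}]$.

By averaging, it suffices to treat a deterministic algorithm making $q\le(k-1)/(6b)$ queries. Define the *record* of a run to contain, for each query, its side and $k$ integers. For a right query these are the first $k$ coordinates of the query. For a left query they are the first $k$ coordinates of the answer. The number of records is at most
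$$2^{q(kb+1)}\le2^{(k^2-1)/6}\le2^{(n-1)/6}.$$

Fix a possible record $\omega$, without conditioning on its occurrence. Let $Y_v^\omega$ list the products of row $v$ with the right queries written in $\omega$.

If $\omega$ is the actual record, the run can be replayed from $\omega$, the types and the lists $Y_v^\omega$. Indeed, every other answer coordinate involves only row $o$, which is known. This replay defines a guess for all the bits as a function of the pairs $(t_v,Y_v^\omega)$.

For fixed $\omega$, the triples $(t_v,Y_v^\omega,[v\in e_{t_v}])$ are independent across $v$. Each satisfies Lemma B.4, where $z_j$ lists $j$ times the $j$-th coordinate of each right query. The subset sums of these vectors take at most $2^{qb}\le2^{(k-1)/6}$ values. Optimal guessing probabilities multiply over independent triples, so the guess is entirely correct with probability at most $(3/4)^{n-1}$.

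A union bound over records shows that the success probability is at most
$$2^{(n-1)/6}(3/4)^{n-1}\le2^{-(n-1)/5}.\qquad∎$$
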